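# Decentralized Contingency MPC from a Single Range Measurement: Safety Guarantees and Sensing Limits for Nonlinear Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how little an agent has to sense for decentralized contingency MPC to remain provably safe. Studt and Schildbach prove recursive feasibility and collision avoidance when each agent measures the states of all nearby agents and knows their safe-set generators. We prove the same guarantees when each agent measures only its distance to the nearest other body. As in their work, the agents are nonlinear, exactly modeled and synchronously sampled. The initial condition is unchanged, and so is the sensing range for equal body radii. This scheme stores a history as long as the contingency horizon $N$. A second scheme prevents overlap without any measurement history. We then study memory-free rules in free space for which local feasibility alone certifies safety and continued feasibility. Every such range-only rule that is monotone, closed and isotropic is contained in an infinite-horizon version of the second scheme. For decelerating contingency maneuvers of length at most $D$, the worst-case range that such self-certifying rules need in order to leave isolated agents unrestricted is $D\log_2N$, up to $\pm3D$, even if bearings are measured. With memory it is $2D$.

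## I. Introduction

An agent with inertia must commit to a braking maneuver before it knows what its neighbors will do. Without communication, safety certificates therefore tend to rely on estimating the neighbors' maneuvers from their states. This requires tracking each neighbor, measuring its velocity and knowing how it brakes. The distance to the nearest body is much easier to obtain. It is the shortest return of a range scan, and no other agent can occlude it.

Predictive schemes achieve recursive feasibility by maintaining a fallback plan. Many of them exchange information with neighbors [5], [6], [7]. Contingency MPC [4] has been made communication-free for double integrators [3] and for nonlinear agents [2]; see also the safety filter [8]. The closest result is that of Studt and Schildbach [1, Theorems 1 and 2], which permits a finite sensing range. It assumes that neighbor states are measured, that all safe-set generators are common knowledge, and that every interacting pair detects each other. It also stores a separator for each neighbor.

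Other methods use positions only. Buffered Voronoi cells are safe for single integrators [9]. However, a cell can move faster than an agent with inertia can follow, and the stopping buffer added for this case in [10] is heuristic. Şenbaşlar and Sukhatme [11] constrain plans by a history of separating hyperplanes and use messages to discard old ones. Passive safety [12], [13] requires an agent to stop before an obstacle moving at maximum speed could reach it. This needs no velocity measurement, but it forbids all motion near another agent, and the required range grows linearly with the stopping time.

This paper keeps the contingency structure of [1] and replaces its interaction mechanism. The contributions are the following.

- **C1** A *lease rule* under which Theorems 1 and 2 of [1] hold with one range reading per step. It needs no neighbor states, bearings, identities or generators, and no mutual detection. The agents share only their sampling instants, the horizon $N$ and a bound $D$ on the reach of a maneuver (Theorems 1 and 2).
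- **C2** A *memory-free rule*, based on one shared scalar function, that is recursively feasible and prevents overlap (Theorems 1 and 2).
- **C3** A converse. In free space, the infinite-horizon form of this rule contains every regular, self-certifying, memory-free range rule (Theorem 3).
- **C4** The worst-case sensing range of self-certifying memory-free position rules for decelerating maneuvers, up to an additive $3D$ (Theorem 4).
- **C5** An explicit design for the vehicle of [1]. In the open plane, no rule covered by C3 can reduce its required clearance by more than 1.3%.

The shifted-plan argument, tail containment and the cost bound come from [1], [2], [5]. The lease rule combines the use of past cells, as in [11], with the expiring permissions of distributed computing [14]. Stage-wise bounds on position increments appear in [6], where they are fixed in advance. Here they depend on a predicted clearance.

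## II. Preliminaries and Problem Statement

### A. Notation and Agent Model

We write $t^+=t+1$, $\mathbb Z_a^b=\{a,\dots,b\}$ and $(s)_+=\max\{s,0\}$. Closed and open Euclidean balls are denoted by $\mathbb B(c,R)$ and $\mathbb B^\circ(c,R)$. The open ball is empty for $R\le0$ and is the whole space for $R=\infty$.

Agent $i\in\{1,\dots,M\}$ obeys

$$x_i(t^+)=f_i(x_i(t),u_i(t)),\qquad x_i(t)\in\mathcal X_i,\quad u_i(t)\in\mathcal U_i. \tag{1}$$

Trajectories satisfying (1) are called admissible. The position is $p_i=C_ix_i\in\mathbb R^{n_p}$, and the body is $\mathcal B_i(t)=\mathbb B(p_i(t),r_i)$ with $r_i>0$. The *gap* of a pair and the *clearance* of an agent are

$$g_{ij}=\|p_i-p_j\|-r_i-r_j,\qquad g_i=\min_{j\ne i}g_{ij}.$$

Two bodies are disjoint if $g_{ij}>0$, touch if $g_{ij}=0$, and overlap if $g_{ij}<0$.

### B. Standing Assumptions

**Assumption 1 (Exact dynamics).** Model (1) holds without disturbance. All agents use the same sampling instants and the same contingency horizon $N\ge1$.

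**Assumption 2 (Range-only information).** For a sensing range $\rho>0$, agent $i$ measures its own state and the reading

$$y_i(t)=\begin{cases}g_i(t),&g_i(t)\le\rho,\\ \infty,&g_i(t)>\rho.\end{cases} \tag{2}$$

It obtains no other information about the other agents online.

### C. State-dependent Safe Sets

As in [1], agent $i$ has a generator $\Gamma_i$ that maps states to sets of positions, and $\mathcal G_i(t)=\Gamma_i(x_i(t))$. Here the generator is private and need not be convex-valued. Only the lease rule uses it.

**Assumption 3 (Bounded reach).** There is a commonly known $D>0$ with $\Gamma_i(x)\subseteq\mathbb B(C_ix,r_i+D)$ for all $i$ and $x\in\mathcal X_i$.

The lease rule uses $\rho=2D$. For equal radii $r$, this corresponds to the center distance $2(r+D)$, which is the range $2R_{\max}$ of [1].

## III. Decentralized Contingency MPC Formulation

### A. Plans and Lyapunov-Type Constraint

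A *contingency plan* at time $t$ is an admissible $N$-step trajectory $(x_{i,(k|t)},u_{i,(k|t)})$ from $x_i(t)$, together with an equilibrium $(\bar x_i(t),\bar u_i(t))\in\mathcal X_i\times\mathcal U_i$ such that $x_{i,(N|t)}=\bar x_i(t)$. Its positions, bodies and step lengths are

$$p_{i,(k|t)}=C_ix_{i,(k|t)},\qquad \mathcal B_{i,(k|t)}=\mathbb B(p_{i,(k|t)},r_i),\qquad d_{i,(k|t)}=\|p_{i,(k+1|t)}-p_{i,(k|t)}\|.$$

The *shifted plan* at $t^+$ is obtained by deleting the first step and appending one step at the same equilibrium. A *nominal plan* is an admissible trajectory of length $N_n\ge1$ from $x_i(t)$.

Let $\ell_i,V_i\ge0$ with $\ell_i(0,0)=0$, and define

$$J_i^{\rm c}(t)=\sum_{k=0}^{N-1}\ell_i\big(x_{i,(k|t)}-\bar x_i(t),\,u_{i,(k|t)}-\bar u_i(t)\big)+V_i\big(\bar x_i(t),x_i^{\rm ref}\big).$$

Following [1], we impose

$$J_i^{\rm c}(t)\le\hat J_i^{\rm c}(t). \tag{3}$$

The next bound $\hat J_i^{\rm c}(t^+)$ is the cost of the selected plan minus its first stage cost.

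### B. Safety Constraints

All agents use the same one of the following two rules.

**Rule L (lease).** Agent $i$ holds an active safe set $\mathcal S_i(t)$ and a deadline $T_i(t)$, both constructed in Section IV. Its plan must satisfy

$$\mathcal B_{i,(k|t)}\subseteq\mathcal S_i(t),\qquad 0\le k\le N, \tag{4a}$$

$$\mathcal B_{i,(l|t)}\subseteq\Gamma_i(x_{i,(k|t)}),\qquad 0\le k\le l\le N, \tag{4b}$$

$$p_{i,(k|t)}=C_i\bar x_i(t)\qquad\text{whenever } t+k\ge T_i(t). \tag{4c}$$

Constraints (4a) and (4b) are those of [1]. Constraint (4c) adds nothing when $T_i(t)=t+N$.

**Definition 1 (Speed law).** A speed law is a nondecreasing, 1-Lipschitz function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(g)\le g/2$.

In particular, $g\mapsto g-\mu(g)$ is nondecreasing.

**Rule M (memory-free).** The agents share a speed law $\mu$. Starting from $h_{i,(0|t)}=\min\{y_i(t),\rho\}$, which is required to be nonnegative, the plan must satisfy

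$$d_{i,(k|t)}\le\mu(h_{i,(k|t)}),\qquad h_{i,(k+1|t)}=h_{i,(k|t)}-\mu(h_{i,(k|t)})-d_{i,(k|t)} \tag{5}$$

for $k\in\mathbb Z_0^{N-1}$. Thus each agent obeys the speed law, and predicts its clearance as if a neighbor approached as fast as that law allows. The number of constraints does not depend on $M$.

### C. Local Finite-Horizon Optimal Control Problem

With an arbitrary objective $J_i(t)$, such as that of [1], the local problem is

$$\begin{aligned}\min\ &J_i(t)\quad\text{over a nominal and a contingency plan}\\ \text{s.t. }&\text{equal first inputs, (3), and either (4) or (5).}\end{aligned} \tag{6}$$

The shared first input is applied. All guarantees below hold for any feasible point of (6), whether or not it is optimal.

## IV. Safe Set Construction

This section specifies Rule L, with $\rho=2D$. For $t\ge1$ define the *cell* and the *unclaimed ball*

$$\mathcal A_i(t)=\mathbb B^\circ\big(p_i(t),r_i+\tfrac12y_i(t)\big)\cap\mathbb B\big(p_i(t),r_i+D\big),$$

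$$\mathcal F_i(t)=\mathbb B^\circ\big(p_i(t),r_i+y_i(t)-D\big).$$

The set $\mathcal S_i(0)$ is given. Put $\mathcal A_i(0)=\mathcal S_i(0)$ and $T_i(0)=N$, and count time $0$ as a renewal in the sense below.

The current cell alone is not a safe set, because a neighbor may still be braking into it. However, deadlines will force every neighbor to stop within $N$ steps of its last renewal. It therefore suffices to respect the last $N$ cells. For $t\ge1$ the agent forms the *offer*

$$\mathcal O_i(t)=\mathcal F_i(t)\ \cup\bigcap_{\tau\in W(t)}\mathcal A_i(\tau),\qquad W(t)=\mathbb Z_{(t-N+1)_+}^{\,t}. \tag{7}$$

If all bodies of its shifted plan lie in $\mathcal O_i(t)$, the agent *renews* its lease:

$$\mathcal S_i(t)=\mathcal G_i(t)\cap\mathcal O_i(t),\qquad T_i(t)=t+N. \tag{8}$$

Otherwise it *retains* the lease. Then $T_i(t)=T_i(t-1)$ and

$$\mathcal S_i(t)=\begin{cases}\mathcal G_i(t)\cap\mathcal S_i(t-1),&t<T_i(t),\\ \mathcal B_i(t),&t\ge T_i(t).\end{cases} \tag{9}$$

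The agent may replan in either case. It never needs to know whether another agent has renewed.

## V. Closed-loop Guarantees

### A. Assumptions

Assumptions 1 and 2 hold throughout. For Rule L, we also use Assumption 3 and $\rho=2D$.

**Assumption 4 (Initial feasibility).** All local problems are feasible at $t=0$. Under Rule L, the sets $\mathcal S_i(0)\subseteq\mathcal G_i(0)$ are also pairwise disjoint.

For Rule L this is exactly [1, Assumption 5]. Rule M needs no joint condition.

### B. Recursive Feasibility and Collision Avoidance

**Lemma 1 (Safe-set separation).** Consider Rule L under Assumption 4. If all local problems were feasible before time $t$, then $\mathcal S_i(t)\subseteq\mathcal G_i(t)$ and $\mathcal S_i(t)\cap\mathcal S_j(t)=\emptyset$ for $i\ne j$.

*Proof.* We first record three facts for $t\ge1$ and $i\ne j$.

(a) $\mathcal A_i(t)\cap\mathcal A_j(t)=\emptyset$. If $y_i$ is finite, then $y_i\le g_{ij}$. Otherwise $D<g_{ij}/2$. In both cases $\mathcal A_i(t)\subseteq\mathbb B^\circ(p_i,r_i+g_{ij}/2)$, and this ball misses the corresponding ball of $j$. By Assumption 4, (a) also holds at $t=0$.

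(b) $\mathcal G_i(t)\cap\mathcal F_i(t)\subseteq\mathcal A_i(t)\setminus\mathcal G_j(t)$. If $y_i$ is finite, then $y_i-D\le y_i/2$, which gives inclusion in $\mathcal A_i(t)$. Moreover $(r_i+y_i-D)+(r_j+D)\le\|p_i-p_j\|$, so $\mathcal F_i(t)$ misses $\mathcal G_j(t)$. If $y_i=\infty$, then $\mathcal G_i(t)\subseteq\mathcal A_i(t)$, and $g_{ij}>2D$ separates the generated sets.

(c) If $g_i(t)>0$, then $\mathcal B_i(t)\subseteq\mathcal A_i(t)$. This is immediate from the definition.

We now use induction on $t$. The case $t=0$ is Assumption 4. For $t\ge1$, constraints (4a) and (4b) at time $t-1$ with $k=l=1$ give

$$\mathcal B_i(t)\subseteq\mathcal S_i(t-1)\cap\mathcal G_i(t).$$

Hence all gaps at time $t$ are positive, and $\mathcal S_i(t)\subseteq\mathcal G_i(t)$ in both (8) and (9). A retention gives $\mathcal S_i(t)\subseteq\mathcal S_i(t-1)$. A renewal gives $\mathcal S_i(t)\subseteq\mathcal A_i(t)$, by (b) and $t\in W(t)$.

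If $i$ and $j$ both retain, separation follows from the induction hypothesis. If both renew, it follows from (a).

Suppose that $i$ renews and $j$ retains, and let $q\in\mathcal S_i(t)$. If $q\in\mathcal F_i(t)$, then $q\notin\mathcal G_j(t)\supseteq\mathcal S_j(t)$ by (b). Otherwise $q\in\mathcal A_i(\tau)$ for every $\tau\in W(t)$. By (a), it suffices to find $\tau\in W(t)$ with $\mathcal S_j(t)\subseteq\mathcal A_j(\tau)$. Let $\sigma$ be the last renewal time of $j$, so that $T_j(t)=\sigma+N$.

- If $t<\sigma+N$, then $\sigma\in W(t)$ and $\mathcal S_j(t)\subseteq\mathcal S_j(\sigma)\subseteq\mathcal A_j(\sigma)$.
- If $t\ge\sigma+N$, then $\mathcal S_j(t)=\mathcal B_j(t)\subseteq\mathcal A_j(t)$ by (c). ∎

**Lemma 2 (Clearance propagation).** Consider Rule M.

(a) Let $(d_k)$ satisfy (5) from $h_0\ge0$. If $h_0'\ge h_0$ and $0\le d_k'\le d_k$, then $(d_k')$ satisfies (5) from $h_0'$, and $h_k'\ge h_k\ge0$ for all $k$.

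(b) If all local problems are feasible at time $t$, then $g_i(t^+)\ge h_{i,(1|t)}$ for all $i$.

*Proof.* For (a), note that $h_{k+1}\ge h_k-2\mu(h_k)\ge0$. The comparison follows by induction, since $\mu$ and $g\mapsto g-\mu(g)$ are nondecreasing.

For (b), fix $j\ne i$ and put $g=g_{ij}(t)$. Both $h_{i,(0|t)}$ and $h_{j,(0|t)}$ are at most $g$, whichever agents produced the two readings. Thus $d_{j,(0|t)}\le\mu(g)$, and

$$g_{ij}(t^+)\ge g-\mu(g)-d_{i,(0|t)}\ge h_{i,(0|t)}-\mu(h_{i,(0|t)})-d_{i,(0|t)}=h_{i,(1|t)}.\qquad∎$$

**Theorem 1 (Recursive feasibility).** Let Assumptions 1, 2 and 4 hold. Suppose that all agents use Rule L, with Assumption 3 and $\rho=2D$, or that all use Rule M, with any common speed law and any $\rho>0$. Then every local problem (6) is feasible at every time.

*Proof.* Suppose that all problems are feasible up to time $t$, and consider the shifted plan of agent $i$. It is a contingency plan from $x_i(t^+)=x_{i,(1|t)}$. Its cost equals $\hat J_i^{\rm c}(t^+)$, because the appended stage costs zero. Truncating it, or extending it at its equilibrium, gives a nominal plan with the same first input. Only the safety constraints remain to be checked.

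*Rule L.* Constraint (4b) for the shifted plan at $(k,l)$ is the previous constraint at $(\min\{k+1,N\},\min\{l+1,N\})$. In particular, all shifted bodies lie in $\mathcal G_i(t^+)$. They also lie in $\mathcal S_i(t)$.

After a renewal, they lie in $\mathcal O_i(t^+)$ by the renewal test. So (4a) holds, and (4c) reduces to the terminal condition.

After a retention, the deadline and the equilibrium are unchanged, so (4c) is inherited. If $t^+<T_i(t^+)$, the two inclusions above give (4a). If $t^+\ge T_i(t^+)$, then (4c) shows that every shifted body equals $\mathcal B_i(t^+)=\mathcal S_i(t^+)$.

*Rule M.* The shifted step lengths are $d_{i,(1|t)},\dots,d_{i,(N-1|t)},0$. They satisfy (5) from $h_{i,(1|t)}$. Since $h_{i,(1|t)}\le\rho$, Lemma 2(b) gives

$$h_{i,(0|t^+)}=\min\{g_i(t^+),\rho\}\ge h_{i,(1|t)}.$$

Lemma 2(a) completes the induction. ∎

**Theorem 2 (Collision avoidance).** Under the assumptions of Theorem 1, the following hold for all $t$ and $i\neq j$.

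(a) Under Rule L, $g_{ij}(t)>0$.

(b) Under Rule M, $g_{ij}(t)\ge0$. The inequality is strict if the initial gaps are positive and $\mu(g)<g/2$ for all $g>0$.

*Proof.* Under Rule L, Theorem 1 gives $\mathcal B_i(t)\subseteq\mathcal S_i(t)$, and Lemma 1 applies. Under Rule M, feasibility gives $g_{ij}(t)\ge0$. Both agents move by at most $\mu(g_{ij}(t))$, so $g_{ij}(t^+)\ge g_{ij}(t)-2\mu(g_{ij}(t))$. This proves the strict statement. ∎

A rule that never enlarged the safe sets would also be safe. The next statement shows that Rule L does release space.

**Proposition 1 (Release of restrictions).** Consider Rule L under the assumptions of Theorem 1.

(a) If $t\ge1$ and $g_i(t)>2D$, then $\mathcal S_i(t)=\mathcal G_i(t)$ and $T_i(t)=t+N$. Problem (6) is then the problem of an isolated agent in [1].

(b) If $t\ge N$ and $p_i$ is constant on $W(t)$, then $\mathcal O_i(t)\supseteq\mathbb B^\circ(p_i(t),r_i+\varepsilon)$, where $\varepsilon=\min_{\tau\in W(t)}\min\{g_i(\tau)/2,D\}>0$.

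(c) Every agent renews at least once in any $2N-1$ consecutive steps.

*Proof.* In (a), $\mathcal F_i(t)$ is the whole space. Part (b) follows from (7) and Theorem 2. For (c), suppose that a renewal at $\sigma$ is followed by none before $t=\sigma+2N-1$. By (4c), the position is constant on $W(t)=\mathbb Z_{\sigma+N}^t$, and the shifted plan stays at that position. By (b), it passes the renewal test. ∎

**Corollary 1 (Plug-and-play operation).** Theorems 1 and 2 remain valid when agents leave. They also remain valid when an agent $j$ joins at time $t\ge1$ with a feasible local problem, provided that:

- under Rule L, it uses $\mathcal S_j(t)=\mathcal G_j(t)\cap\mathcal F_j(t)$, $T_j(t)=t+N$, and $\mathcal A_j(\tau)=\emptyset$ for $\tau<t$;
- under Rule M, its reading is $y_j(t)=\infty$.

*Proof.* A departure removes pairs and cannot decrease a reading. Under Rule L, fact (b) in Lemma 1 shows that $\mathcal S_j(t)$ lies in $\mathcal A_j(t)$ and misses every other generated set. The join therefore counts as a renewal, and the induction continues. Under Rule M, the join changes no other reading. ∎

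The joining agent can check these conditions from its own measurements.

### C. Lyapunov-Type Convergence

Under either rule, Theorem 1 and (3) give the decrease obtained in [1]:

$$J_i^{\rm c}(t^+)\le J_i^{\rm c}(t)-\ell_i\big(x_i(t)-\bar x_i(t),u_i(t)-\bar u_i(t)\big).$$

The stage costs are therefore summable. If $\ell_i(\xi,\cdot)\ge\alpha(\|\xi\|)$ for a class-$\mathcal K$ function $\alpha$, then $x_i(t)-\bar x_i(t)\to0$. Convergence to $x_i^{\rm ref}$ is not claimed.

## VI. Limits of Memory-free Interaction

This section concerns the safety constraints only, so (3) is omitted. The agents have a common radius $r$, move in free space, and may touch. A *fleet* is a set of models, any two of which may meet, including two copies of one model.

**Definition 2 (Self-certifying rule).** A *position rule* gives each model a set of admitted inputs, compatible with (1), as a function of its own state and the current positions of the others. It is *self-certifying* if, in every two-agent system with nonnegative gap, any pair of admitted inputs leads to a nonnegative gap and to nonempty admitted sets for both agents. A *range rule* is a position rule of the form $K(x,g)$, where $g$ is the clearance.

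By Theorems 1 and 2, Rule M is a self-certifying range rule.

### A. Completeness of Speed Laws

Call a range rule *regular* if it has the following properties.

1. *Monotonicity:* $K(x,g)\subseteq K(x,g')$ for $g\le g'$.
2. *Closedness:* $\{g:K(x,g)\ne\emptyset\}$ is closed for each $x$.
3. *Isotropy:* if a model has an admitted step of length $d$ at clearance $g$, then for every position $p$ and unit vector $e$ it has a state at $p$ from which the step $de$ is admitted at clearance $g$.

Isotropy holds if the models and the rule are invariant under Euclidean isometries. For a speed law $\mu$, let $K_\mu(x,g)$ be the set of first inputs of infinite admissible trajectories from $x$ that satisfy (5) for all $k\ge0$, with $h_0=g$.

**Theorem 3 (Completeness).** Every $K_\mu$ is self-certifying. Conversely, for every regular self-certifying range rule $K$ there is one speed law $\mu$ such that $K(x,g)\subseteq K_\mu(x,g)$ for all models, states and clearances. In particular, if $K(x,g)\ne\emptyset$, then some infinite admissible trajectory from $x$ has total length at most $g/2$.

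*Proof.* The first claim follows from Lemma 2, whose proof applies to infinite trajectories, by shifting.

For the converse, let $\mathcal D$ be the set of pairs $(d,g)$ such that some model has an admitted step of length $d$ at clearance $g$. We claim that $2d\le g$ on $\mathcal D$. Otherwise, choose $G\ge g$ with $2d-2r<G<2d$. By monotonicity and isotropy, two copies at gap $G$ may step straight at each other. Their center distance becomes $G+2r-2d\in(0,2r)$, which is an overlap.

Define

$$\mu(g)=\max\Big\{0,\ \sup_{(d',g')\in\mathcal D}\big[d'-(g'-g)_+\big]\Big\}.$$

Each bracket is nondecreasing and 1-Lipschitz in $g$. It is at most $g/2$ because $d'\le g'/2$. Hence $\mu$ is a speed law.

Let $u\in K(x,g)$ produce the step $de$ and the successor $x^+$. Since $(d,g)\in\mathcal D$, the supremum is at least $d\ge0$. It therefore equals $\mu(g)$, and $d\le\mu(g)$.

Given $(d',g')\in\mathcal D$, place a second agent at gap $G=\max\{g,g'\}$ in direction $e$, with step $-d'e$. Both steps are admitted, and $d+d'\le G$. Thus $K(x^+,\cdot)$ is nonempty at

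$$G-d-d'=g-d-\big[d'-(g'-g)_+\big].$$

By closedness, it is nonempty at the infimum of these values, which is $g-d-\mu(g)$. Repeating the argument from there constructs an infinite trajectory satisfying (5). Along it $0\le h_{k+1}\le h_k-2d_k$, so $\sum_kd_k\le g/2$. ∎

### B. Required Sensing Range

Rule M is safe for every $\rho$, but a short range slows down isolated agents. The choice $\mu(g)=\min\{D,g/2\}$ and $\rho=2ND$ admits every plan with steps at most $D$ when $y_i=\infty$. Under Assumption 3 this includes every plan satisfying (4b). For braking maneuvers, a much smaller range suffices.

Call a contingency plan *$D$-decelerating* if $d_k\le s_k$ for some $s_0\ge\dots\ge s_{N-1}\ge0$ with $\sum_ks_k\le D$. The sequence $(s_k)$ may depend on the plan.

**Theorem 4 (Sensing range).** Fix $N\ge1$ and $D,r>0$.

(a) For $\rho=D(\log_2N+3)$, the speed law

$$\mu(g)=\min\Big\{\frac g2,\ D\log_2\big(1+2^{1+(g-\rho)/D}\big)\Big\}$$

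admits every $D$-decelerating plan of every model whenever $y_i=\infty$.

(b) There is a fleet of $N$ translation-invariant models, in which every input at every state begins a $D$-decelerating plan, with the following property. Every self-certifying position rule that admits all inputs at gaps above $\rho$ has

$$\rho\ge D(\log_2N-3).$$

No regularity is assumed.

(c) On this fleet, Rule L with $\Gamma_i(x)=\mathbb B(C_ix,r+D)$ admits all inputs at clearances above $2D$ for $t\ge1$. For $\rho<2D$, no controller, whatever its information, can admit all inputs at gaps above $\rho$ and prevent overlap from all rest configurations with such gaps.

*Proof.* Scale lengths so that $D=1$.

**(a)** The function $\nu(g)=\log_2(1+2^{1+g-\rho})$ is positive, increasing and 1-Lipschitz, so $\mu$ is a speed law. By Lemma 2(a), it suffices to treat $d_k=s_k$. Define

$$\eta_0=\rho,\qquad \eta_{k+1}=\eta_k-\nu(\eta_k)-s_k,\qquad w_k=2^{\rho-1-\eta_k}.$$

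Then $w_0=\frac12$, $\nu(\eta_k)=\log_2(1+1/w_k)$ and $w_{k+1}=2^{s_k}(w_k+1)$.

We show that $s_k\le\mu(\eta_k)$ for $k\le N-1$. For $k=0$ we have $s_0\le1\le\mu(\rho)$. Fix $k\ge1$, and put $q=2^{s_k}$ and $Q_l=2^{s_l+\dots+s_{k-1}}\le2$ for $0\le l\le k-1$. Solving the recursion gives

$$w_k=\tfrac12Q_0+\sum_{l=0}^{k-1}Q_l\le2k+1.$$

Since $(s_l)$ is nonincreasing with sum at most one, we have $qQ_0\le2$, $qQ_l\le Q_{l-1}$ for $l\ge1$, and $Q_{k-1}\ge q$. Telescoping yields

$$(q-1)\sum_{l=0}^{k-1}Q_l\le2-Q_{k-1}\le2-q.$$

Hence $(q-1)w_k\le(q-1)+(2-q)=1$, which is the inequality $s_k\le\nu(\eta_k)$. Also,

$$\eta_k\ge\log_2\frac{4N}{2k+1}\ge1\ge2s_k.$$

Thus $s_k\le\mu(\eta_k)$.

Now let $h_k$ follow the recursion in (5) from $h_0=\rho$. If $h_k\ge\eta_k$, then $s_k\le\mu(h_k)$ and $h_{k+1}\ge\eta_k-\mu(\eta_k)-s_k\ge\eta_{k+1}$. Induction proves (a).

**(b)** Model $n\in\mathbb Z_1^N$ moves in straight runs of $n$ steps of length $1/n$, and cannot interrupt a run. Its state is $(p,e,k)$, with a unit vector $e$ and a phase $k\in\mathbb Z_0^{n-1}$. Its input is $0$ or a unit vector.

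- At phase $0$, input $0$ leaves the state unchanged, and a unit input $e'$ leads to $(p+e'/n,\ e',\ 1\bmod n)$.
- At phase $k\ge1$, every input leads to $(p+e/n,\ e,\ (k+1)\bmod n)$.

Every input begins a $1$-decelerating plan, namely to finish the run and then rest.

Fix a rule as in the statement. Call a gap $g$ *good* for $(n,k)$ if the following holds for all $p$ and $e$: model $n$ in state $(p,e,k)$, with the other agent at $p+(g+2r)e$, has an admitted input that produces the step $e/n$. Let $z_{n,k}$ be the least $z\ge0$ such that every $g>z$ is good. By hypothesis, $z_{n,k}\le\rho$.

Moreover $z_{n,k}\ge2/n$. Otherwise, two copies facing each other at a good gap in $(2/n-2r,\,2/n)$ could step into overlap.

Define the nondecreasing function

$$m(g)=\max\{1/n:\ z_{n,k}\le g\text{ for some }k\},$$

with $m(g)=0$ if the set is empty. We claim that

$$z_{n,k+1}\le z_{n,k}-\tfrac1n-m(z_{n,k}),\qquad 0\le k\le n-2. \tag{10}$$

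Choose $(n',k')$ with $z_{n',k'}\le z_{n,k}$ and $1/n'=m(z_{n,k})$. Every $g>z_{n,k}$ is good for both pairs. Let the two corresponding agents face each other at gap $g$ and step forward. The new gap $g-1/n-1/n'$ is positive, because $g>\max\{2/n,2/n'\}$. The first agent is now at phase $k+1\ge1$. It has an admitted input, since the rule is self-certifying, and every input continues its run. As $p$ and $e$ were arbitrary, the new gap is good for $(n,k+1)$. This proves (10).

On the interval $[z_{n,k+1},z_{n,k}]$ we have $1/n\le m(g)\le m(z_{n,k})$. By (10), the integral of $1/(1+n\,m(g))$ over this interval is at least $1/n$. These intervals lie in $[0,\rho]$ and have disjoint interiors, so

$$\frac{n-1}{n}\le\int_0^\rho\frac{\mathbf 1\{n\,m(g)\ge1\}}{1+n\,m(g)}\,dg. \tag{11}$$

Multiply (11) by $1/(n+2)$ and sum over $n\in\mathbb Z_1^N$. The resulting integrand vanishes where $m(g)=0$. Where $m(g)=1/j$, it is at most

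$$\sum_{n\ge j}\frac{j}{(n+2)(n+j)}\le\sum_{n\ge j}\frac{j}{(n+1)(n+1+j)}\le\int_j^\infty\frac{j\,ds}{s(s+j)}=\ln2.$$

Using the harmonic numbers $H_N\ge\ln N+\frac12$, we obtain

$$\rho\ln2\ \ge\ \sum_{n=1}^N\frac{n-1}{n(n+2)}=\tfrac32\big(H_{N+2}-\tfrac32\big)-\tfrac12H_N\ \ge\ \ln N-\tfrac74.$$

Since $7/(4\ln2)<3$, this proves (b).

**(c)** A plan of total length at most one satisfies (4b), and satisfies (4a) when $\mathcal S_i=\mathcal G_i$. The first claim thus follows from Proposition 1(a). If $\rho<2$, place two resting agents of model $N$ at a gap $g$ with $\max\{\rho,2-2r\}<g<2$. Both may start a run toward the other. After $N$ steps their center distance is $g+2r-2\in(0,2r)$. ∎

On this fleet, a passive-safety bound based on the maximum speed requires the range $(N+1)D$. Model $N$ needs $N$ steps and distance $D$ to stop, while model $1$ can cover $D$ per step. A speed law reduces this linear growth to logarithmic growth, and part (b) shows that the leading constant is optimal.

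The self-certifying hypothesis matters in (b). The bound does not cover memory-free controllers that are safe only from selected joint initial states.

## VII. Vehicle Study

This section is analytical. No simulation is reported.

### A. Setup

Consider the kinematic bicycle of [1] in the open plane, again without (3). In SI units, it has wheelbase $1$, radius $0.4$, speed $v\in[0,3]$, acceleration in $[-2,1]$ and steering angle at most $28^\circ$. It is discretized by the classical fourth-order Runge–Kutta method with $T_s=0.2$, and $N=9$.

The four stage speeds are nonnegative, with weighted mean $(v+v^+)/2$. The stage headings lie in an interval of length at most $3T_s\tan28^\circ<0.32$. Since $\cos0.16>0.987$, every step satisfies

$$0.987\,T_s\frac{v+v^+}2\le d\le T_s\frac{v+v^+}2. \tag{12}$$

Full braking gives the next speed $\beta(v)=(v-0.4)_+$. Define

$$b(v)=T_s\frac{v+\beta(v)}2,\qquad L(v)=b(v)+L(\beta(v)),\qquad L(0)=0.$$

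The stopping length $L$ is continuous and strictly increasing, with $L(1)=0.26$ and $L(3)=2.26$.

Set $\mu(2L(v))=b(v)$ for $v\in[0,3]$. Continue linearly from $\mu(4.52)=0.56$ to $\mu(5.72)=0.6$, and keep $\mu$ constant afterwards. Since $b$ and $L-b$ are nonnegative and nondecreasing, $\mu$ is a speed law. Take $\rho=5.72$.

### B. Results

If $h\ge2L(v)$, full braking with any steering gives $d\le b(v)\le\mu(h)$ and

$$h-\mu(h)-d\ge2L(v)-2b(v)=2L(\beta(v)).$$

The vehicle stops within eight steps. Hence Rule M is feasible whenever $g_i\ge2L(v_i)$.

Conversely, by (12), every infinite admissible trajectory from speed $v$ has length at least $0.987\,L(v)$. By Theorem 3, no regular self-certifying range rule is feasible at a clearance below $0.987\cdot2L(v)$.

If $y_i=\infty$, any admissible first step has length at most $0.6=\mu(\rho)$ and leaves $h_{i,(1|t)}\ge4.52=2L(3)$. An isolated vehicle is therefore unrestricted. The range corresponds to a center distance of $6.52$ m. Rule L and the scheme of [1] use $6.5$ m, because the generator of [1] uses the continuous-time stopping distance $2.25$ m instead of $2.26$ m.

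For comparison, suppose that each neighbor is assumed to approach at full speed until the vehicle has stopped, as in passive safety. This gives the required clearance $L(v)+0.6\lceil v/0.4\rceil$.

| Required clearance | Full-speed neighbor | Rule M |
|---|---|---|
| Braking from $1$ m/s | $2.06$ m | $0.52$ m |
| Braking from $3$ m/s | $7.06$ m | $4.52$ m |
| Any first input at $3$ m/s | $8.26$ m | $5.72$ m |

## VIII. Conclusion and Discussion

The recursive-feasibility and collision-avoidance guarantees of [1] do not require neighbor states. One distance reading per step suffices, from the same initial conditions and, for equal radii, with the same sensing range. Without any measurement history, a shared speed law still prevents overlap. Speed laws describe all regular self-certifying range rules in free space, and they attain the optimal worst-case range for decelerating maneuvers up to an additive multiple of $D$.

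The reduced information has a cost. A range reading does not distinguish a neighbor driving alongside from one approaching head-on, so both rules can be slower than state-based schemes in close parallel traffic. The guarantees assume exact models and synchronous sampling, and they do not exclude deadlock. It remains open which memory-free rules are maximally permissive when bearings are also measured.
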